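# Solvability of the Power Flow Equations During the Interconnection of DC Microgrids with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much loadability must be given up while DC microgrids pass from island mode to a prescribed interconnection with $m$ tie lines. We consider steady states of purely resistive grids with nonnegative constant-power demands, in which every load is connected to a source within its own microgrid. The loss is measured against the smaller of the initial and the final loadability.

For equal source voltages the results are as follows. Attaching one microgrid at a time can lose a factor of order $m$, in every order. For a known demand, however, the tie conductances can always be raised continuously and monotonically with a loss of at most a factor 4. For an unknown demand the optimal worst-case loss is of order $\ln m$: closing single lines greedily by Thévenin resistance loses at most a factor $2(8+\ln m)$, and there are pairs of microgrids for which every demand-independent schedule loses a factor of order $\ln m$. For unequal source voltages, both upper bounds are multiplied by the squared ratio of the extreme source voltages.

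## I. Introduction

Microgrids are meant to join and leave a larger power grid while they serve their loads. When several of them are joined by several tie lines, the power grid passes through a succession of partial interconnections. If the power flow equations of one of these have no solution, the loads have no steady state there, however well the final grid was designed.

For a fixed DC grid with constant-power loads, solvability is well understood. A sufficient condition was given in [2], a decision procedure in [3], and a complete characterization in [4]. It is also known that adding a line can destroy solvability, which is a form of Braess' paradox [5], [6]. The intermediate grids therefore cannot be ignored.

Jeeninga, De Persis and van der Schaft [1] attach microgrids one at a time, and use a block Cholesky decomposition to certify each stage. The order of attachment is part of their data. The conditions in [7] cover all topologies, in terms of total demand and total line resistance. Closest to our question is the work of Han, Hill and Song [8], who search for a feasible switching sequence between two given topologies by mixed-integer programming. We are not aware of earlier work that determines how much margin at the two ends ensures that a feasible transition exists.

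The goal of this paper is to determine this margin. Under the assumptions in the abstract, with equal source voltages, we show that

1. attaching whole microgrids in the best order, or raising all tie conductances proportionally, can require a margin of order $m$ (Proposition 5);
2. a margin of 4 suffices for a continuous ramp adapted to the demand (Theorem 9), and some margin is necessary (Example 10);
3. for schedules chosen without knowledge of the demand, a margin of order $\ln m$ is sufficient (Theorem 12) and in the worst case necessary (Theorem 15).

The main new observation is that whenever some lines are weakened, the linearized voltage drop at the sending end of at least one of them does not increase. This monotonicity survives Braess' paradox, and a fixed-point argument turns it into a ramp.

### A. Organization of the Paper

Section II collects notation and facts on resistive circuits. Section III compares loadability with a linear measure of stress. Section IV defines schedules and shows that two obvious ones perform poorly. Sections V and VI treat known and unknown demands, respectively. Section VII lists open questions.

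## II. Preliminaries

### A. Notation

We write $[x]$ for the diagonal matrix with diagonal $x$, $\mathbb 1$ for the all-ones vector and $\chi_i$ for the $i$-th unit vector. Inequalities, maxima and positive parts $x_+$ of vectors are taken entry by entry.

### B. Graph Theory

Consider a connected graph on the nodes $0,1,\dots,n$, whose edges, called lines, have conductances $w_e$. Parallel lines are allowed. Every $y\in\mathbb R^n$ is extended by $y_0=0$. The grounded Laplacian is the symmetric matrix $A$ with

$$\mathcal E(y):=y^\top Ay=\sum_{e=\{i,j\}}w_e(y_i-y_j)^2 .$$

The effective resistance from node $i$ to node $0$ is $R_i=(A^{-1})_{ii}$, with $R_0=0$. We use the following standard facts [9]. For $i\neq0$ and all $y$,

$$y_i^2\le R_i\,\mathcal E(y), \tag{1}$$

with equality for a vector $\phi^i$ that satisfies $0\le\phi^i\le\mathbb 1$ and $\phi^i_i=1$. Increasing conductances does not increase $R_i$. If a line $e$ joins $i$ and $j$, then $R_j\le R_i+1/w_e$.

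### C. M-matrices

The matrix $A$ is a positive definite M-matrix, so $A^{-1}\ge0$. For $P\ge0$, the spectral radius of $A^{-1}[P]$ is at most its largest row sum, which is $\|A^{-1}P\|_\infty$. This matrix is similar to $A^{-1/2}[P]A^{-1/2}$. Hence

$$\sum_iP_iy_i^2\le\|A^{-1}P\|_\infty\,\mathcal E(y)\qquad\text{for all }y. \tag{2}$$

## III. Loadability of DC Power Grids

Consider a resistive grid with load nodes $1,\dots,n$, each path-connected to a source node. The source voltages are fixed and lie in $[\underline V,\overline V]$, with $\underline V>0$. We put $\kappa:=(\overline V/\underline V)^2$.

Let $A=Y_{LL}$ be the block of the Kirchhoff matrix that corresponds to the loads. It is the grounded Laplacian obtained by merging all sources into node $0$. The open-circuit voltages $V^*=-A^{-1}Y_{LS}V_S$ are convex combinations of the source voltages.

A *demand* is a nonzero vector $P\ge0$. It is *feasible* if the power flow equation

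$$[V]A(V^*-V)=P \tag{3}$$

has a solution $V>0$.

**Definition 1.** The *loadability* is $\lambda:=\sup\{t>0\mid tP\text{ is feasible}\}$. The *stress vector* is $u:=A^{-1}P$, and the *stress* is $\sigma:=\|u\|_\infty$.

For unit source voltages, $u$ is the linearized voltage drop. The next lemma collects known estimates. Part (a) is the domination property of [4, Part II, Lemma 4.1]. The lower bound in (b) is a form of the condition of [2], and the upper bound is the analogue of the linearized branch flow bound on squared voltages [10].

**Lemma 2.** *(a) If $[x]A(V^*-x)\ge P$ for some $x>0$, then $P$ is feasible.*

*(b) We have $\underline V^2/(4\sigma)\le\lambda\le\overline V^2/(2\sigma)$.*

*Proof.* The solutions of (3) are the fixed points of the order-preserving map $T(V)=V^*-A^{-1}[V]^{-1}P$. If $T(x)\ge x>0$, then $T$ maps the box between $x$ and $V^*$ into itself, and so has a fixed point. This proves (a). If $\sigma\le\underline V^2/4$, then $x=\frac12\underline V\mathbb 1$ satisfies $T(x)\ge x$. Scaling $P$ gives the lower bound in (b).

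Now let $V$ solve (3). Row $i$ reads $P_i=\sum_{e=\{i,j\}}w_eV_i(V_j-V_i)$, where $j$ may be a source. Since $2V_i(V_j-V_i)\le V_j^2-V_i^2$, we obtain $2P\le A(\overline V^2\mathbb 1-[V]V)$. Multiplying by $A^{-1}$ gives $2\sigma\le\overline V^2$, and scaling gives the upper bound. ∎

## IV. Microgrids with a Partial Interconnection

### A. System description

The power grid consists of microgrids, whose internal lines are called *fixed*, and $m\geq1$ *tie lines* with nominal conductances $\bar g>0$. A tie line joins a load node to a load or source node of another microgrid. The following is assumed throughout.

**Assumption 3.** *Every load node is connected to a source node by a path of fixed lines.*

A *state* is a vector of tie conductances $g$ with $0\le g\le\bar g$. The state $0$ is island mode, and $\bar g$ is the full interconnection. We write $A(g)$, $\mathcal E_g$, $R_i(g)$, $u(g)$, $\sigma(g)$ and $\lambda(g)$, and add $P$ as an argument when needed. Our benchmark is

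$$\lambda_*:=\min\{\lambda(0),\lambda(\bar g)\}.$$

**Definition 4.** A *schedule* is a continuous path of states $\gamma$ with $\gamma(0)=0$ and $\gamma(1)=\bar g$. A *ramp* is a schedule whose entries are nondecreasing. A *switching order* is a ramp that closes the tie lines completely, one after another.

When a single conductance increases, the Sherman–Morrison formula shows that $u$ moves monotonically along a line segment. The stress of a switching order is therefore largest in a state where each tie line is open or closed. In particular, switching orders also model ordinary breakers.

### B. Two schedules with a linear loss

Attaching microgrids one at a time, as in [1], passes through a state in which exactly the tie lines between the first two microgrids are closed. Another obvious choice is the proportional ramp $\gamma(t)=t\bar g$.

**Proposition 5.** *For arbitrarily large $m$ there are three microgrids with $\kappa=1$, and a demand, such that $\lambda(g)\le24\lambda_*/m$ holds*

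*(a) in each state in which exactly the tie lines between two of the microgrids are closed;*

*(b) in some state of the proportional ramp.*

*Proof.* Give each microgrid one source of 1 volt. Fix $k\ge2$ and a small $\varepsilon>0$. For each pair of microgrids we build the following chain.

For $j=1,\dots,k$, feeder $j$ is a path source–$a_j$–$b_j$ of two fixed lines with conductance $\varepsilon^j$. It has demand $\varepsilon^j$ at $b_j$ and none at $a_j$. The feeders belong alternately to the two microgrids of the pair. Tie lines with conductance $1/\varepsilon$ join $b_j$ to $a_{j+1}$. Tie lines with conductance $\varepsilon^j$ join $b_j$ to the source of the third microgrid.

The three chains share only sources, and $m=3(2k-1)$. In island mode $u_{a_j}=1$ and $u_{b_j}=2$. Moreover $A(\bar g)\mathbb 1\ge P$, so $\sigma(\bar g)\le1$. Hence $\lambda_*\ge1/8$.

Suppose that the two kinds of tie lines in a chain have conductances $\alpha$ and $\eta\varepsilon^j$. In (a), one chain has $(\alpha,\eta)=(1/\varepsilon,0)$. In the state $\varepsilon\bar g$, all chains have $(\alpha,\eta)=(1,\varepsilon)$. Put $J_j=\sum_{i\ge j}\varepsilon^i(1-u_{a_i}-\eta u_{b_i})$. Summing the rows of $Au=P$ over the tails of the sequence $a_1,b_1,\dots,a_k,b_k$ gives

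$$J_1=0,\qquad \alpha(u_{a_{j+1}}-u_{b_j})=J_{j+1},\qquad \varepsilon^j(u_{b_j}-u_{a_j})=\varepsilon^j(1-\eta u_{b_j})+J_{j+1}.$$

Divide these equations by $\varepsilon$, $\alpha$ and $\varepsilon^j$, respectively. In both cases, as $\varepsilon\to0$, their coefficients converge to those of the nonsingular system

$$u_{a_1}=1,\qquad u_{a_{j+1}}=u_{b_j},\qquad u_{b_j}=u_{a_j}+1.$$

Thus $u_{b_k}\to k+1$. For small $\varepsilon$, Lemma 2 gives $\lambda(g)\le1/(2k)\le24\lambda_*/m$. ∎

Any condition that certifies every stage of a microgrid-by-microgrid interconnection inherits this loss, even if it uses the exact test of [4].

## V. Interconnection with a Known Demand

In this section the demand $P$ is fixed. We construct a ramp backwards, starting from $\bar g$.

### A. Sending ends

For a tie line $e=\{i,j\}$, let

$$\ell_e(g):=\min\{u_i(g),u_j(g)\}.$$

An end that attains this minimum is called a *sending end* of $e$ in the state $g$. The largest increase of stress relative to island mode is

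$$\Delta(g):=\max_{0\le i\le n}\big(u_i(g)-u_i(0)\big)\ge0.$$

**Lemma 6.** *If $\Delta(g)>0$, then this maximum is attained at a sending end of a tie line $e$ with $g_e>0$.*

*Proof.* Let $y=u(g)-u(0)$ and let $X$ be the set of its maximizers, so that $0\notin X$. Suppose that $X$ contains no such sending end. For $i\in X$, every tie line then contributes a nonnegative term to $(A(g)u(g))_i=P_i$. Hence $(A(0)y)_i\le0$. Since $y_i$ is maximal, all neighbors of $i$ along fixed lines lie in $X$. Assumption 3 now gives $0\in X$, a contradiction. ∎

The construction rests on the following monotonicity property.

**Lemma 7.** *Let $h\le g$ be distinct states. Then there is a tie line $e$ with $h_e<g_e$ and $\ell_e(h)\le\ell_e(g)$.*

*Proof.* Call $e$ weakened if $h_e<g_e$, and suppose that $\ell_e(h)>\ell_e(g)$ for every weakened line. Let $X=\{i\mid u_i(h)>u_i(g)\}$. This set contains every sending end, in the state $g$, of every weakened line. It is therefore nonempty, and $0\notin X$.

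In each of the two states, summing the rows of $Au=P$ over $X$ gives

$$\sum_{e=\{i,j\},\ i\in X,\ j\notin X}w_e(u_i-u_j)=\sum_{i\in X}P_i. \tag{4}$$

Every line in this sum satisfies $u_i(h)-u_j(h)>u_i(g)-u_j(g)$. If the line is not weakened, its term is thus at least as large in $h$ as in $g$, and strictly larger if the line is fixed. If the line is weakened, then $j$ is not a sending end in $g$. So $u_i(g)-u_j(g)<0$, and

$$h_e\big(u_i(h)-u_j(h)\big)\ge h_e\big(u_i(g)-u_j(g)\big)\ge g_e\big(u_i(g)-u_j(g)\big).$$

By Assumption 3 the sum contains a fixed line. The left-hand side of (4) is therefore strictly larger in $h$ than in $g$, while the right-hand side is the same. This is a contradiction. ∎

Lemma 7 protects one line. By balancing the reductions we can protect all lines that remain in use.

**Lemma 8.** *Let $g$ be a state and $0\le s<\mathbb 1^\top g$. There is a state $h\le g$ with $\mathbb 1^\top h=s$ such that $\ell_e(h)\le\ell_e(g)$ whenever $h_e>0$.*

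*Proof.* The set $\mathcal K=\{h\mid0\le h\le g,\ \mathbb 1^\top h=s\}$ is nonempty, compact and convex, and $F(h)=\ell(h)-\ell(g)$ is continuous. By the Hartman–Stampacchia theorem [11, Ch. I], there is $h\in\mathcal K$ with

$$F(h)^\top(h'-h)\ge0\qquad\text{for all }h'\in\mathcal K.$$

Lemma 7 provides a line $f$ with $h_f<g_f$ and $F_f(h)\le0$. If $h_e>0$, then $h'=h+\delta(\chi_f-\chi_e)$ lies in $\mathcal K$ for small $\delta>0$. Hence $F_e(h)\le F_f(h)\le0$. ∎

### B. Main Theorem: A ramp with a constant loss

**Theorem 9.** *Suppose Assumption 3 holds. For every demand there is a ramp $\gamma$ along which $\Delta$ is nondecreasing. For all $t\in[0,1]$ it satisfies*

$$\sigma(\gamma(t))\le\sigma(0)+\sigma(\bar g)\qquad\text{and}\qquad\lambda(\gamma(t))\ge\frac{\lambda_*}{4\kappa}.$$

*Proof.* Let $N\ge1$. Repeated use of Lemma 8 gives states $\bar g=g^N\ge\dots\ge g^0=0$ with $\mathbb 1^\top g^k=\frac kN\mathbb 1^\top\bar g$, such that $\ell_e(g^k)\le\ell_e(g^l)$ whenever $k\le l$ and $g^k_e>0$.

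Interpolate linearly, placing $g^k$ at time $k/N$. These ramps have Lipschitz constant $\mathbb 1^\top\bar g$ in the 1-norm. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a ramp $\gamma$. Since $\ell$ is continuous,

$$\ell_e(\gamma(s))\le\ell_e(\gamma(t))\qquad\text{whenever }s\le t\text{ and }\gamma_e(s)>0.$$

Let $s\le t$ and $\Delta(\gamma(s))>0$. Take the node $i$ and the line $e$ which Lemma 6 gives for $\gamma(s)$. Then

$$u_i(\gamma(s))=\ell_e(\gamma(s))\le\ell_e(\gamma(t))\le u_i(\gamma(t)),$$

so $\Delta(\gamma(s))\le\Delta(\gamma(t))$. As $\Delta\geq0$, this proves monotonicity. It follows that

$$\sigma(\gamma(t))\le\sigma(0)+\Delta(\bar g)\le\sigma(0)+\sigma(\bar g).$$

By Lemma 2 the right-hand side is at most $\overline V^2/\lambda_*$. A second use of Lemma 2 gives the bound on $\lambda$. ∎

### C. Example of an unavoidable loss

Feasibility of the two end states alone does not suffice, even for schedules that are not monotone.

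**Example 10.** Let all sources be at 1 volt. The first microgrid has load node 1, and the second has load nodes 2, 3 and 4. Nodes 1 and 2 are joined to their sources with unit conductance. The fixed lines $\{2,3\}$ and $\{3,4\}$ have conductances $10^{-2}$ and $10^{-4}$. The tie lines $\{1,2\}$ and $\{1,3\}$ have nominal conductances 5 and 1. Let

$$P=(0.24,\ 0,\ 1.5\cdot10^{-3},\ 1.6\cdot10^{-5})^\top.$$

Both end states are feasible by Lemma 2(a), with $x=(0.6,0.997,0.8,0.4)^\top$ in island mode and $x=(0.81,0.84,0.8,0.4)^\top$ in the full interconnection.

Every schedule contains a state in which $\{1,2\}$ has conductance $1/3$. Suppose that (3) has a solution there. It satisfies $0<V\le\mathbb 1$. The equation $V_4(V_3-V_4)=0.16$ forces $V_3\ge0.8$. The equation at node 2 gives

$$\big|(1-V_2)-\tfrac14(1-V_1)\big|\le0.01.$$

The total source current $(1-V_1)+(1-V_2)$ is at least $0.24/V_1$. Hence $0.24\le\frac54V_1(1-V_1)+0.01$, which implies $V_1<0.8$ and then $V_2\le0.96$. Node 3 can now receive current only from node 2, so

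$$0.15\le V_3(0.96-V_3)\le0.128,$$

a contradiction.

## VI. Interconnection with an Unknown Demand

The ramp of Theorem 9 depends on $P$ and needs adjustable conductances. We now look for one schedule that serves all demands.

### A. Main Theorem: A switching order with a logarithmic loss

**Definition 11.** The *Thévenin resistance* of an open tie line $e=\{i,j\}$ in the state $g$ is

$$r_e(g):=1/\bar g_e+\min\{R_i(g),R_j(g)\}.$$

A switching order is *greedy* if it always closes an open line of least Thévenin resistance.

A greedy order depends on neither the demand nor the source voltages. It can be computed from $A(0)^{-1}$ by $m$ rank-one updates.

**Theorem 12.** *Suppose Assumption 3 holds. For every demand, every state $g$ of a greedy order satisfies*

$$\sigma(g)\le(6+\ln m)\,\sigma(0)+2\sigma(\bar g)\qquad\text{and}\qquad\lambda(g)\ge\frac{\lambda_*}{2\kappa(8+\ln m)}.$$

*Proof.* By Lemma 2 the first bound implies the second. We may assume that $g\ne0$ and that each tie line is open or closed. Write $u=u(g)$, $v=u(\bar g)$, $s=\sigma(g)$, $\sigma_0=\sigma(0)$ and $\sigma_1=\sigma(\bar g)$.

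Let $r$ be the largest Thévenin resistance at which a line has been closed so far, and let $h\le g$ be the state just before that line was closed. By Section II-B and the greedy rule,

- (i) $R_i(g)\le r$ for every end $i$ of a tie line that is closed in $g$;
- (ii) $r_e(h)\ge r$ for every tie line $e$ that is open in $h$.

*Step 1: $u$ is close to $v$ in energy.* Call a line that is open in $h$ weak if $\bar g_e\le2/r$, and strong otherwise. By (ii), each end $i$ of a strong line has $R_i(h)>r/2$. It is thus a load node, and the vector $\phi^i$ of the state $h$ satisfies $\mathcal E_h(\phi^i)\le2/r$.

Let $y$ be the maximum of $u$ and all these vectors $s\phi^i$. Then $u\le y\le s\mathbb 1$, and $y$ equals $s$ at both ends of each strong line. Since $|\max_ka_k-\max_kb_k|^2\le\sum_k|a_k-b_k|^2$, the energy $\mathcal E_h(y)$ exceeds $\mathcal E_h(u)$ by at most $4s^2/r$ per strong line. Passing from $\mathcal E_h(y)$ to $\mathcal E_{\bar g}(y)$ adds nothing for strong lines and at most $2s^2/r$ per weak line. As $\mathcal E_h(u)\le\mathcal E_g(u)=P^\top u$, we get

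$$\mathcal E_{\bar g}(y)\le P^\top u+4ms^2/r.$$

Expanding $\mathcal E_{\bar g}(y-v)\ge0$ gives

$$P^\top v\ge2P^\top y-\mathcal E_{\bar g}(y)\ge P^\top u-4ms^2/r.$$

Since $\mathcal E_g(v)\le\mathcal E_{\bar g}(v)=P^\top v$, it follows that

$$\mathcal E_g(u-v)=P^\top u-2P^\top v+\mathcal E_g(v)\le4ms^2/r. \tag{5}$$

*Step 2: exponential decay.* We use Stampacchia's truncation method [11]. For $c\ge0$, let $Q(c)=\sum_iP_i(u_i-c)_+^2$. From $v\le\sigma_1\mathbb 1$, (2) in island mode, $\mathcal E_0\le\mathcal E_g$ and (5), we obtain $Q(\sigma_1)\le4m\sigma_0s^2/r$.

The vector $z=(u-c\mathbb 1)_+$ satisfies $(z_i-z_j)^2\le(z_i-z_j)(u_i-u_j)$ on every line. Hence

$$\mathcal E_g(z)\le P^\top z=-\tfrac12Q'(c). \tag{6}$$

Together with (2) this gives $Q\le-\frac12\sigma_0Q'$. Therefore

$$Q(c)\le\frac{4m\sigma_0s^2}{r}\,e^{-2(c-\sigma_1)/\sigma_0}\qquad\text{for }c\ge\sigma_1. \tag{7}$$

*Step 3: a pointwise bound.* We may assume $s\ge\sigma_1+2\sigma_0$. By Lemma 6, some end $i$ of a closed tie line has $u_i\ge\Delta(g)\ge s-\sigma_0$. By (1), (i) and (6), we have $(u_i-c)_+^2\le-\frac r2Q'(c)$. Integrating over $c\ge s-2\sigma_0$ gives

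$$\tfrac23\sigma_0^3\le r\,Q(s-2\sigma_0).$$

With $\xi=s/\sigma_0$, inequality (7) now yields

$$2\xi\le4+2\sigma_1/\sigma_0+\ln(6m)+2\ln\xi.$$

Since $2\ln\xi\le\xi+\ln4-2$, we conclude that $\xi\le2\sigma_1/\sigma_0+2+\ln(24m)$. Finally, $2+\ln24<6$. ∎

### B. Two microgrids for which the logarithm is necessary

We construct a grid that is locally a tree. The stress at a node is the expected time, weighted by $P$, that a random walk from that node spends among the loads before it reaches a source. In island mode this walk uses no tie lines, and in the full interconnection it will use hardly any fixed lines. We place the demand where only a walk that uses both kinds is likely to find it. Expansion forces every schedule through a state with such walks.

Put $K=4096$, fix a prime $p\equiv1\pmod4$ with $p\ge(10K)^2$, and let $\omega=p^{-1/2}$. By the theorem of Lubotzky, Phillips and Sarnak [12], for every sufficiently large prime $q\equiv1\pmod{4p}$ there is a $(p+1)$-regular graph $H$ on $q(q^2-1)/2$ nodes, with girth at least $2\log_pq$ and second largest adjacency eigenvalue at most $2\sqrt p$. Since $p+1$ is even, Petersen's 2-factor theorem gives a 4-regular spanning subgraph $F$ of $H$. Let

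$$L=\lfloor\log_pq\rfloor-1,\qquad D=\lfloor L/p\rfloor.$$

Each of the two microgrids consists of a copy of $F$ with unit conductances, and one source of 1 volt that is joined to each of its load nodes with conductance $1/D$. Every edge $\{a,b\}$ of $H$ outside $F$ gives two tie lines with nominal conductance $\omega$, which join $a$ in either microgrid to $b$ in the other. Thus $n=q(q^2-1)$ and $m=n(p-3)/2$.

Let $\Gamma$ be the graph of all lines between load nodes. It is a double cover of $H$, so its balls of radius $L$ induce trees. The nominal conductances of $\Gamma$ at each node sum to

$$W:=4+(p-3)\omega\ge10K+1,$$

and their squares sum to at most 5. Below, $q$ is large and all constants are independent of $q$.

A non-backtracking path in $\Gamma$ is called *admissible* if

- it has at most $D$ lines;
- its first line is a tie line;
- every initial segment with $j$ lines, of which $f$ are fixed, satisfies $j\le K(f+1)$.

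For a load node $x$, let $B_x$ be the set of starting points of admissible paths that end in $x$. Let the demand $P^x$ be the indicator vector of $B_x$.

**Lemma 13.** *There is a constant $C_1$ such that $\sigma(0,P^x)\le C_1$ and $\sigma(\bar g,P^x)\le C_1$ for all $x$.*

*Proof.* We assign weights $\theta_e\le1/3$ to the lines of $\Gamma$. For the state $0$, take $\theta_e=1/3$ on fixed lines and $\theta_e=0$ on tie lines. For the state $\bar g$, take $\theta_e=w_e/(W-1)$. If $y$ is within distance $L$ of $z$, let $\psi^z_y$ be the product of the weights along the shortest path from $z$ to $y$. Otherwise let $\psi^z_y=0$. We claim that in both states

$$A\psi^z\ge\chi_z-W3^{-L}\mathbb 1.$$

Indeed, let $y\ne z$ lie in the ball. The conductance-weighted sum of $\psi^z$ over the neighbors of $y$ is at most $(3+1)\psi^z_y$ in the state $0$, and at most $(W-1+\frac5{W-1})\psi^z_y\le W\psi^z_y$ in the state $\bar g$. So $(A\psi^z)_y\ge0$. The entry at $z$ is at least $4-\frac43$ or $W-\frac5{W-1}$, respectively. The entries outside the ball are at least $-W3^{-L}$.

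Since $A^{-1}\mathbb 1=D\mathbb 1$, the claim gives

$$(A^{-1}P^x)_y\le\sum_{z\in B_x}\psi^z_y+(p+1)^{D+1}DW3^{-L}.$$

The last term tends to zero, because $L\ge pD$. The maximum of $u=A^{-1}P^x$ is attained in $B_x$, since $(Au)_y\ge u_y/D>0$ at a maximizer. It remains to bound the sum for $y\in B_x$. Note that $B_x$ lies in a tree of radius $D\le L/2$ around $x$.

In the state $0$, the shortest path between distinct $y,z\in B_x$ contains the first line of one of their admissible paths to $x$. This is a tie line, so the sum equals 1.

In the state $\bar g$, group the nodes $z$ by the node $a$ at which the paths from $z$ and from $y$ to $x$ merge. The segment from $z$ to $a$ satisfies $j\le K(f+1)$, that is, $1\le2^{f+1-j/K}$. Insert this factor and sum over all paths that end in $a$. This bounds the total weight of these segments by

$$2\sum_{j\ge0}\left(2^{-1/K}\,\frac{(W-4)+2\cdot4}{W-1}\right)^j\le2\sum_{j\ge0}e^{-(\ln2-1/2)j/K}=:C_0<\infty.$$

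The segments from $a$ to $y$, where $a$ ranges over the path from $y$ to $x$, have total weight at most $\sum_{i\ge0}3^{-i}$. Hence the sum is at most $\frac32C_0$. ∎

**Lemma 14.** *There is a constant $c_1>0$ such that for every state $g$ with $\mathbb 1^\top g=n\omega$, some $x$ satisfies $\sigma(g,P^x)\ge c_1D$.*

*Proof.* *Step 1: the tie conductance is spread out.* Let $\tau_z$ be the total tie conductance at node $z$ in the state $g$, and let $U=\{z\mid\tau_z>12\}$. Since $\sum_z\tau_z=2n\omega$, we have $|U|\le n\omega/6$.

By the eigenvalue bound, the projection of $U$ to $H$ spans at most $(p+1)|U|^2/n+\sqrt p\,|U|$ edges. Each edge carries at most two tie lines. The tie conductance inside $U$ is therefore at most

$$2\omega\left((p+1)|U|^2/n+\sqrt p\,|U|\right)\le3|U|\le n\omega/2.$$

Thus $\sum_{z\notin U}\tau_z\ge n\omega/2$, and

$$\frac1n\sum_z\frac{\tau_z}{4+\tau_z}\ge\frac\omega{32}. \tag{8}$$

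*Step 2: a random walk.* Let $X_t$ be the continuous-time walk on $\Gamma$ whose jump rates are the conductances in the state $g$. Take $X_0$ uniform, so that the walk is stationary. Its generator is the symmetric matrix $D^{-1}I-A(g)$. Hence

$$\frac1n\sum_xu_x(g,P^x)=\int_0^\infty e^{-t/D}\,\Pr(X_0\in B_{X_t})\,dt. \tag{9}$$

Let $\pi_t$ be the trajectory up to time $t$ with all backtracks cancelled. We regard $\pi_t$ as the position of a walk on the universal covering tree of $\Gamma$. Let $Z_t$ be the number of fixed lines in $\pi_t$.

Each node meets four fixed lines of $\Gamma$, of which at most one leads back along $\pi_t$. So $Z_t$ increases at rate at least 3 and decreases at rate at most 1. Since $\frac12\ln2-\frac32+1<0$, both $2^{t/2-Z_t}$ and $2^{-Z_t}$ are supermartingales.

Suppose that the first jump crosses a tie line, at a time $T\le1$. By the maximal inequality for supermartingales, the probability that $2^{(t-T)/2-Z_t}>8$ for some $t\ge T$ is at most $1/8$.

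The probability that $\pi_t$ ever becomes empty again is at most $3/5$. To see this, consider the first departure from the position $\pi_T$ along either that tie line or one of the four fixed lines. It uses the tie line with probability at most $1/5$. If it uses a fixed line, then $Z=1$, and $Z$ returns to zero with probability at most $1/2$.

Let $E_1$ be the event that $\pi_t$ begins with a tie line for all $t\ge1$, and that $t\le2Z_t+7$ for all $t\ge0$. By (8) and the above,

$$\Pr(E_1)\ge\frac\omega{32}\,(1-e^{-4})\left(1-\frac35-\frac18\right)\ge\frac\omega{128}.$$

*Step 3: admissibility.* The numbers of tie crossings in consecutive unit time intervals form a stationary sequence with mean $2\omega$. By the maximal ergodic inequality [13], the probability that one of its running averages exceeds 512 is at most $2\omega/512$. So the event $E_2$, that at most $512(t+1)$ tie crossings occur up to time $t$ for all $t$, fails with probability at most $\omega/256$.

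On $E_1\cap E_2$, the length of $\pi_t$ is at all times at most

$$Z_t+512(2Z_t+8)\le K(Z_t+1).$$

Every initial segment of $\pi_t$ equals $\pi_{t'}$ for some $t'\le t$. Hence the condition on initial segments holds.

Crossings of fixed lines form a Poisson process of rate 4. The probability that more than $D/2$ of them occur up to time $D/K$ thus tends to zero. On $E_2$, at most $D/8+512\le D/2$ tie crossings occur up to that time.

For large $q$ it follows that, with probability at least $\omega/300$, the path $\pi_t$ is admissible for all $t\in[1,D/K]$. In that case $X_0\in B_{X_t}$. The average in (9) is therefore at least $\frac{\omega}{300e}(D/K-1)$, which proves the lemma. ∎

**Theorem 15.** *There is an absolute constant $C$ with the following property. For arbitrarily large $m$ there are two microgrids with $m$ tie lines, satisfying Assumption 3 and $\kappa=1$, such that every schedule contains a state $g$ for which some demand $P$ satisfies*

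$$\lambda(g,P)\le\frac{C}{\ln m}\,\lambda_*(P).$$

*For a switching order, $g$ can be chosen with each tie line open or closed.*

*Proof.* Take the microgrids above. Since $n\le m$, every schedule contains a state with $\mathbb 1^\top g=n\omega$. For a switching order this is the state with exactly $n$ closed lines. Choose $P=P^x$ by Lemma 14. Lemmas 2 and 13 give $\lambda(g,P)\le1/(2c_1D)$ and $\lambda_*(P)\ge1/(4C_1)$. Since $p$ is fixed, $D$ is at least a positive constant times $\ln m$. ∎

The constant $C$ is very large, so Theorem 15 is a statement about the order of growth only.

## VII. Conclusion and Future Research

We have bounded the loadability that is lost while resistive DC microgrids with constant-power loads are being interconnected. For equal source voltages, attaching whole microgrids can lose a factor linear in the number of tie lines, whereas a ramp adapted to the demand loses at most a factor 4. Among schedules that do not depend on the demand, the greedy switching order has the optimal worst-case loss up to a constant, even if adjustable conductances are available. Reversing time gives the same statements for disconnection.

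Several questions remain open. We have not determined the best constant in Theorem 9, and its proof does not give an efficient algorithm for the ramp. We do not know whether a switching order adapted to the demand can always achieve a constant loss. Finally, all results concern the existence of steady states, and switching transients require a separate analysis.
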